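# When the phylogenetic lasso is unique, and which evolutionary shifts it can return

Claude

*Autonomous unpublished manuscript*

## Summary

**1.** The phylogenetic lasso locates shifts in the optimum of an Ornstein–Uhlenbeck process on a tree. For one trait on a binary ultrametric tree, Khabbazian *et al.* (2016) proved under additional conditions that its solution is unique and that the selected shifts are identifiable.

**2.** We prove that, once the intercept is fixed, the solution is unique for every data set on every ultrametric tree. Polytomies and any number of correlated traits are allowed, with a symmetric positive definite matrix of adaptation rates. With a free intercept, uniqueness holds for every data set exactly when all internal nodes have an odd number of daughters.

**3.** On ultrametric trees with a fixed intercept, we determine exactly which shift configurations can be returned. For one trait, they are the identifiable configurations that also obey a parity rule. For two or more traits, every configuration can be returned. No finite convex penalty then guarantees both uniqueness and identifiability, unless it confines the shifts to a fixed set of as many branches as there are taxa.

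**4.** On binary trees that are not ultrametric, we prove uniqueness for almost all branch lengths, provided that the distinct adaptation rates are linearly independent over the rationals. This covers one trait, or several traits with a common rate. For trees that combine extant taxa with fossils, uniqueness can fail on a whole open set of ages.

**Key-words:** group lasso, identifiability, ℓ1ou, Ornstein–Uhlenbeck process, phylogenetic comparative method, Wagner parsimony

## Introduction

Ornstein–Uhlenbeck (OU) models describe a trait that is drawn towards an optimum, which may change along the phylogeny (Hansen 1997; Butler & King 2004). Different placements of these changes can give the same distribution at the leaves (Ho & Ané 2014). Bastide, Mariadassou & Robin (2017) showed how to enumerate the equivalent placements. A method that reports a single placement must therefore choose among them, and we would like to know whether its choice is well defined and how it is made.

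Khabbazian *et al.* (2016) estimated shifts with a lasso for one trait, and with a group lasso (Yuan & Lin 2006) for several traits. Their theorem 1 concerns one trait on a binary ultrametric tree. It states that, under mild conditions, the lasso has a unique solution at each penalty level, and that each selected shift is visible from some taxon. We rely on the statement in their main text, because we could not consult the appendix that lists the conditions. Later methods for shift detection include those of Bastide *et al.* (2018) and Zhang, Kenney & Ho (2024). We know of no extension of the theorem to several traits, polytomies or non-ultrametric trees, and of no converse.

General lasso theory does not settle these questions. Uniqueness follows if the columns of the design are in general position (Tibshirani 2013), or in group general position (Mishkin & Pilanci 2023). Both conditions fail on every binary tree with $n\ge5$ taxa. Indeed, such a tree has a clade of $k$ taxa with $3\le k<n$. Its branches, stem included, give $2k-1>k+1$ columns in a space of dimension $k$. Ewald & Schneider (2020) and Schneider & Tardivel (2022) characterized uniqueness and attainable sign patterns through the faces of a polytope that meet the row space of the design. Their criteria remain to be decided for each design, and do not cover the group penalty.

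We give here a complete answer to the uniqueness question on ultrametric trees, for any number of traits (theorem 1). For a fixed intercept, we then replace identifiability by an exact description of the possible outputs (theorems 2–4). Finally, we treat binary trees whose taxa are sampled at different times (theorem 5). The main idea is an integrality argument. At a node where two solutions differ, the optimality conditions produce an integer of absolute value less than one, which must be zero. The next section states the results, and all proofs are in Appendices S1–S4.

## Solutions of the phylogenetic lasso

### THE MODEL AND THE ESTIMATOR

The tree has root $o$, $n\ge2$ leaves and positive branch lengths. Each internal node has at least two daughters. A non-root node $b$ also names the branch above it, with length $\ell_b$ and upper node $p(b)$. We write $w\preceq v$ if $w$ equals $v$ or descends from it, and $d_{v,w}$ for their distance.

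There are $m\ge1$ traits, with a symmetric positive definite $m\times m$ matrix $A$ of adaptation rates. Khabbazian *et al.* (2016) take $A=\operatorname{diag}(\alpha_1,\dots,\alpha_m)$. Let $\beta_0\in\mathbb R^m$ be the ancestral optimum, which is also the mean at the root. Let $\beta_b\in\mathbb R^m$ be the shift at the start of branch $b$. The mean of taxon $i$ is

$$\mu_i=\beta_0+\sum_{b\succeq i}W(d_{p(b),i})\,\beta_b,\qquad W(t)=I-e^{-tA}. \qquad\text{eqn 1}$$

Given data $Y\in(\mathbb R^m)^n$, the phylogenetic lasso minimizes

$$\frac12\big\|\Sigma^{-1/2}(Y-\mu)\big\|^2+\lambda\sum_b\|\beta_b\|, \qquad\text{eqn 2}$$

where norms are Euclidean. Throughout, $\lambda>0$ and the positive definite $nm\times nm$ matrix $\Sigma$ are given and arbitrary. In particular, $\Sigma$ may include correlation between traits and measurement error. The intercept $\beta_0$ is either *fixed* at a given value, or *free* and optimized along with the shifts. The *support* of a solution is the set of branches with $\beta_b\ne0$.

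On an ultrametric tree, let $a_v$ be the age of an internal node $v$, and put $W_v=W(a_v)$. The coefficient of $\beta_b$ in (1) is then $W_{p(b)}$. Because ages decrease away from the root, each non-root internal node $v$ satisfies

$$K_v:=W_vW_{p(v)}^{-1}\ \text{ is symmetric, with all eigenvalues in }(0,1). \qquad\text{eqn 3}$$

Property (3) also holds for $W_v=a_vI$, the design used in the first round of ℓ1ou. Theorems 1–4 apply to that design too.

### UNIQUENESS ON ULTRAMETRIC TREES

**Theorem 1.** *Let the tree be ultrametric, and let $m\ge1$.*

*(a) With a fixed intercept, (2) has exactly one minimizer for every $Y$, and this minimizer is continuous in $Y$.*

*(b) With a free intercept, the set of minimizers is a point or a line segment. It is a point for every $Y$ if and only if every internal node has an odd number of daughters.*

Part (a) has no exceptional ages, rates or data. Part (b) shows that some convention about the intercept is unavoidable on binary trees. It also shows that the ambiguity has at most one dimension, whatever the numbers of taxa and traits.

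### CONFIGURATIONS FOR ONE TRAIT (UNIVARIATE CASE)

A *configuration* is a set $S$ of branches. A node $v$ is *hidden* by $S$ if every path from $v$ down to a leaf uses a branch of $S$. The branch above $v$ is not part of these paths, so a leaf is never hidden. The configuration is *identifiable* if no $b\in S$ is hidden, that is, if each shift is visible from a taxon.

We call $S$ *balanced* if it is identifiable and each hidden non-root node has an even number of daughter branches in $S$.

**Theorem 2.** *Let the tree be ultrametric, and let $m=1$. Every minimizer of (2), with a fixed or free intercept, has balanced support. Conversely, with a fixed intercept, each balanced configuration is the support for all $Y$ in some non-empty open set.*

Thus, with a fixed intercept and non-degenerate Gaussian data, each balanced configuration is returned with positive probability, and no other is ever returned.

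The placement of shifts can be computed directly from the fitted means $\hat\mu$, which all minimizers share. Define the *levels* of the nodes by

$$x_o=\beta_0,\qquad x_b=x_{p(b)}+W_{p(b)}\beta_b, \qquad\text{eqn 4}$$

so that $x_i=\mu_i$ at each leaf. Set $I_i=[\hat\mu_i,\hat\mu_i]$ for a leaf $i$. For a node $v$ with $d$ daughters, sort the $2d$ endpoints of their intervals, and let $I_v$ run from the $d$th to the $(d+1)$th.

**Theorem 3.** *Let the tree be ultrametric, and let $m=1$.*

*(a) In every minimizer, $x_b$ is the point of $I_b$ nearest to $x_{p(b)}$.*

*(b) With a free intercept, the optimal intercepts form the interval $I_o$. At either end of this interval, the root is not hidden by the support.*

*(c) With a fixed intercept, for all $Y$, $Y'$ and $b$,*

$$W_{p(b)}\,\big|\hat\beta_b(Y)-\hat\beta_b(Y')\big|\le 2\,\max_i\Sigma_{ii}^{1/2}\;\big\|\Sigma^{-1/2}(Y-Y')\big\|.$$

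The rule in (a) is classical. It is the accelerated transformation (ACCTRAN) of Wagner parsimony (Farris 1970; Swofford & Maddison 1987), written with the median intervals of Hanazawa, Narushima & Minaka (1995). Narushima & Misheva (2002) proved the closely related fact that ACCTRAN is the only most parsimonious reconstruction that minimizes the lengths of all subtrees. Our contribution in (a) is its identification with the lasso. Given the fitted means and the intercept, the positions and signs of the shifts therefore depend on neither $\alpha$ nor the branch lengths.

### CONFIGURATIONS FOR MULTIPLE TRAITS (MULTIVARIATE CASE)

With several traits, uniqueness persists but identifiability does not.

**Theorem 4.** *Let the tree be ultrametric, let $m\ge2$, and fix the intercept.*

*(a) Every set of branches is the support of the minimizer of (2) for all $Y$ in some non-empty open set.*

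*(b) Replace the penalty in (2) by any finite convex function of the shifts, not depending on $Y$. Suppose that for every $Y$ there is exactly one minimizer, and that its support is identifiable. Then there is one set of $n$ branches that contains the support for every $Y$.*

On a binary tree, a penalty with both guarantees must therefore exclude $n-2$ of the $2n-2$ branches before the data are seen.

### TAXA SAMPLED AT DIFFERENT TIMES

When the tree is not ultrametric, a shift affects its descendants unequally, and (3) has no counterpart. Uniqueness still holds for generic branch lengths, even with a free intercept.

**Theorem 5.** *(a) Fix a rooted binary topology, and assume that the distinct eigenvalues of $A$ are linearly independent over $\mathbb Q$. There is a closed subset $N$ of $(0,\infty)^{2n-2}$, of Lebesgue measure zero and depending only on the topology and $A$, with the following property. For branch lengths outside $N$, criterion (2) has exactly one minimizer for all $Y$, $\lambda$ and $\Sigma$, with a fixed or free intercept. If $m=1$, the selected columns of the design, together with the intercept column when the intercept is free, are linearly independent.*

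*(b) There is a binary topology with eight extant taxa and four fossils, each fossil being sister to an extant taxon, with the following property. Let $m=1$, and take any dating in which each fossil's branch is at most half as long as its sister's. Then for all $\alpha$, $\lambda$ and $\Sigma$, with a fixed or free intercept, some $Y$ has more than one minimizer.*

The assumption in (a) holds for one trait, for $A=\alpha I$, and for almost every vector of trait-specific rates. The trees in (b) have measure zero among all branch lengths, because their extant taxa share one age. They form a set with non-empty interior among trees with that constraint.

## Illustrations on simple trees

*An identifiable configuration that is never returned.* Take one trait on the ultrametric tree $(((1,2),3),4)$. Shifts on the branches to taxa 1, 2 and 3 are identifiable. They are not balanced, because the ancestor of these three taxa is hidden and has one shifted daughter. For intercept 0 and fitted means $(1,2,3,0)$, theorem 3 instead places changes in mean of $+2$ on the stem of the clade, $-1$ on taxon 1 and $+1$ on taxon 3.

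*Most identifiable configurations can be excluded.* Consider a comb-shaped clade with $k$ taxa. Let $u_k$ and $h_k$ count the configurations inside it that leave its top node unhidden and hidden, respectively, so $(u_1,h_1)=(1,0)$. Adding a taxon gives $u_{k+1}=3u_k+h_k$. It gives $h_{k+1}=u_k+h_k$ if we count identifiable configurations, and $h_{k+1}=u_k$ if we count balanced ones. The two growth rates are $2+\sqrt2$ and $(3+\sqrt{13})/2$. On a comb, the proportion of identifiable configurations that can be returned for one trait thus decays exponentially in $n$.

*The intercept ambiguity can reach below the root.* Take one trait on the ultrametric tree $((1,2),(3,4))$, with a free intercept and fitted means $(0,1,0,1)$. All three internal intervals equal $[0,1]$. Every intercept in $[0,1]$ is optimal, and none of these solutions has a shift on a branch adjacent to the root. Deleting those two columns from the design would not restore uniqueness.

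## Discussion

For one trait on an ultrametric tree, the lasso makes two separate decisions. It estimates the means of the taxa, using the covariance and the adaptation rate. It then explains these means by ACCTRAN, using only the topology and the intercept. The resulting preference for early shifts comes from the penalty, and should not be read as evidence about timing. With a free intercept, choosing the lower end of $I_o$ gives a well-defined estimate in which the ancestral regime and all shifts are visible.

For several traits, the group lasso can assign to an ancestor a level that no taxon shares, much as the Fermat point of a triangle can lie away from its vertices. Theorem 4 shows that changing the convex penalty cannot remove this behaviour for all data while keeping uniqueness and all candidate branches. A separate check of identifiability is therefore needed before a selected configuration is refitted by maximum likelihood.

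Our results concern the minimizers of (2) for given $A$, $\Sigma$ and $\lambda$. They do not address recovery of the true shifts, or the later model selection steps of ℓ1ou. We do not know whether the condition on eigenvalues in theorem 5(a) can be removed.

## References

Bastide, P., Ané, C., Robin, S. & Mariadassou, M. (2018) Inference of adaptive shifts for multivariate correlated traits. *Systematic Biology*, **67**, 662–680.

Bastide, P., Mariadassou, M. & Robin, S. (2017) Detection of adaptive shifts on phylogenies by using shifted stochastic processes on a tree. *Journal of the Royal Statistical Society: Series B*, **79**, 1067–1093.

Bochnak, J., Coste, M. & Roy, M.-F. (1998) *Real Algebraic Geometry*. Springer, Berlin.

Butler, M.A. & King, A.A. (2004) Phylogenetic comparative analysis: a modeling approach for adaptive evolution. *The American Naturalist*, **164**, 683–695.

van den Dries, L. (1998) *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge.

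Ewald, K. & Schneider, U. (2020) On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions. *Electronic Journal of Statistics*, **14**, 944–969.

Farris, J.S. (1970) Methods for computing Wagner trees. *Systematic Zoology*, **19**, 83–92.

Hanazawa, M., Narushima, H. & Minaka, N. (1995) Generating most parsimonious reconstructions on a tree: a generalization of the Farris–Swofford–Maddison method. *Discrete Applied Mathematics*, **56**, 245–265.

Hansen, T.F. (1997) Stabilizing selection and the comparative analysis of adaptation. *Evolution*, **51**, 1341–1351.

Ho, L.S.T. & Ané, C. (2014) Intrinsic inference difficulties for trait evolution with Ornstein–Uhlenbeck models. *Methods in Ecology and Evolution*, **5**, 1133–1146.

Khabbazian, M., Kriebel, R., Rohe, K. & Ané, C. (2016) Fast and accurate detection of evolutionary shifts in Ornstein–Uhlenbeck models. *Methods in Ecology and Evolution*, **7**, 811–824.

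Mishkin, A. & Pilanci, M. (2023) Optimal sets and solution paths of ReLU networks. *International Conference on Machine Learning*. arXiv:2306.00119.

Narushima, H. & Misheva, N. (2002) On characteristics of ancestral character-state reconstructions under the accelerated transformation optimization. *Discrete Applied Mathematics*, **122**, 195–209.

Schneider, U. & Tardivel, P. (2022) The geometry of uniqueness, sparsity and clustering in penalized estimation. *Journal of Machine Learning Research*, **23**. arXiv:2004.09106.

Swofford, D.L. & Maddison, W.P. (1987) Reconstructing ancestral character states under Wagner parsimony. *Mathematical Biosciences*, **87**, 199–229.

Tibshirani, R.J. (2013) The lasso problem and uniqueness. *Electronic Journal of Statistics*, **7**, 1456–1490.

Yuan, M. & Lin, Y. (2006) Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society: Series B*, **68**, 49–67.

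Zhang, W., Kenney, T. & Ho, L.S.T. (2024) Evolutionary shift detection with ensemble variable selection. *BMC Ecology and Evolution*, **24**, 11.

## Supporting Information

### Appendix S1. Optimality conditions and uniqueness

*Standard facts*

The following optimality conditions are standard (see Tibshirani 2013; Mishkin & Pilanci 2023). Criterion (2) is convex and coercive, so its minimizers form a non-empty compact convex set. The loss is strictly convex in $\mu$, so they all share the same $\mu$. For $r\in(\mathbb R^m)^n$, put

$$\psi_b=\sum_{i\preceq b}W(d_{p(b),i})\,r_i .$$

Call $(\beta_0,\beta)$ *compatible* with $r$ if

$$\|\psi_b\|\le1\quad\text{and}\quad\beta_b=\|\beta_b\|\,\psi_b\quad\text{for all }b, \qquad\text{eqn S1}$$

and if, when the intercept is free, $\sum_ir_i=0$. The subgradient condition says that $(\beta_0,\beta)$ is a minimizer exactly when it is compatible with $r=\Sigma^{-1}(Y-\mu)/\lambda$. In particular, coefficients compatible with any given $r$ are a minimizer for the data $Y=\mu+\lambda\Sigma r$.

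Two minimizers share $r$, and hence $\psi$. By (S1), their difference $z$ satisfies

$$z_b\ne0\ \Longrightarrow\ \psi_b=\pm z_b/\|z_b\|. \qquad\text{eqn S2}$$

**Lemma S1.** *Let $G(y,x)$ be continuous on a product of Euclidean spaces and convex in $x$. If $G(y,\cdot)$ has exactly one minimizer $x(y)$ for each $y$, then $x(y)$ is continuous.*

*Proof.* Fix $y_0$ and a sphere centred at $x(y_0)$. For $y=y_0$ we have $G(y,x)>G(y,x(y_0))$ at all $x$ on the sphere. By compactness, this remains true for $y$ near $y_0$. Convexity then puts $x(y)$ inside the sphere. ∎

*A recursion on ultrametric trees*

From here to the end of Appendix S3, the tree is ultrametric. Then $\psi_b=W_{p(b)}\sum_{i\preceq b}r_i$, which gives

$$\sum_{b:\,p(b)=v}\psi_b=K_v\psi_v\quad\text{for each non-root internal node }v. \qquad\text{eqn S3}$$

At the root, the sum on the left equals $W_o\sum_ir_i$. So the condition for a free intercept is that this sum vanishes.

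Conversely, every family $(\psi_b)$ satisfying (S3) arises from some $r$. Take $r_i=W_{p(i)}^{-1}\psi_i$. The family generated by this $r$ agrees with $\psi$ at the leaves. It then agrees everywhere, because each $K_v$ is invertible.

*Proof of theorem 1(a)*

Take two minimizers, for now with either kind of intercept. Let $z$ be their difference, and let $\delta_v$ be the difference of their levels, defined by (4) for any $m$. Then $\delta_i=0$ at the leaves, and $\delta_b-\delta_{p(b)}=W_{p(b)}z_b$. We claim that

$$v\ne o\ \text{ and }\ \delta_v\ne0\quad\Longrightarrow\quad\psi_v=0. \qquad\text{eqn S4}$$

We argue by induction from the leaves, where the claim is vacuous. Let $v\ne o$ have $\delta_v\ne0$, and let $e_v$ be the unit vector in the direction of $W_v^{-1}\delta_v$. Consider a daughter $b$ of $v$.

- If $\delta_b\ne0$, then $\psi_b=0$ by induction.
- If $\delta_b=0$, then $z_b=-W_v^{-1}\delta_v$, so $\psi_b=\pm e_v$ by (S2).

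Hence (S3) gives $K_v\psi_v=k\,e_v$ for an integer $k$. By (3) and (S1), $|k|=\|K_v\psi_v\|<1$. Thus $k=0$ and $\psi_v=0$, proving (S4).

If $\psi_v=0$, then $z_v=0$ by (S2), so $\delta_{p(v)}=\delta_v$. Repeating this step towards the root shows that

$$\delta_v\ne0\quad\Longrightarrow\quad\delta_v=\delta_o. \qquad\text{eqn S5}$$

With a fixed intercept, $\delta_o=0$. Therefore $\delta=0$ and $z=0$. Continuity follows from lemma S1. ∎

*Proof of theorem 1(b)*

Suppose that two minimizers differ. Choose a node $v$ with $\delta_v\ne0$ and with $\delta_b=0$ for all its daughters. As above, each daughter has $\psi_b=\pm e_v$. These vectors sum to zero, by (S3) and (S4) if $v\ne o$, and by the intercept condition if $v=o$. So $v$ has an even number of daughters.

By (S5), $\delta_o=\delta_v$ is also a multiple of $W_{p(b)}\psi_b$ for any daughter $b$ of $v$. All minimizers share $\psi$, so all differences of optimal intercepts lie in a finite union of lines. The optimal intercepts form a convex set, which must then have dimension at most one. By (a), the intercept determines the minimizer. The minimizers therefore form a point or a segment.

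Conversely, suppose that some internal node has an even number of daughters. Choose one, $v$, whose strict ancestors all have an odd number. Let $D$ be the set of nodes on the path from $o$ to $v$. Each $u\in D$ has an even number of daughters outside $D$.

Fix a vector $\delta\ne0$, and let $e_u$ be the unit vector in the direction of $W_u^{-1}\delta$. Define $\psi$ and $\beta$ as follows.

- For $u\in D\setminus\{o\}$, put $\psi_u=\beta_u=0$.
- For each $u\in D$, put $\psi_b=\beta_b=e_u$ on half of its daughters outside $D$, and $\psi_b=\beta_b=-e_u$ on the other half.
- For an internal node $w\notin D$, working downwards, divide $K_w\psi_w$ equally among the $\psi_b$ of its daughters, and put $\beta_b=0$ there.

Then (S1), (S3) and the intercept condition hold, for any $\beta_0$. Now add $t\delta$ to the levels of all nodes in $D$. This leaves $\mu$ unchanged. Apart from $\beta_0$, it changes only the shifts on the branches leaving $D$, each by $-tW_u^{-1}\delta$, where $u$ is the upper node. For small $|t|$ these shifts keep their directions, so compatibility is preserved. We obtain a segment of minimizers for one $Y$. ∎

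### Appendix S2. Supports and placement for one trait

*Proof of theorem 2*

Let $S$ be the support of a minimizer. We show by induction from the leaves that $\psi_v=0$ for each hidden non-root node $v$.

A daughter $b$ of $v$ either belongs to $S$, in which case $\psi_b=\pm1$, or is hidden, in which case $\psi_b=0$ by induction. So $K_v\psi_v$ is an integer, by (S3). Its absolute value is less than one, and hence $\psi_v=0$. It follows that $v\notin S$. It also follows that the values $\pm1$ on the daughters in $S$ cancel, so these daughters are even in number. Thus $S$ is balanced.

Conversely, let $S$ be balanced. Call a branch *ordinary* if it is neither in $S$ nor hidden. We construct a solution of (S3) such that

$$|\psi_b|=1\ \text{ if }b\in S,\qquad \psi_b=0\ \text{ if }b\text{ is hidden},\qquad 0<|\psi_b|<1\ \text{ if }b\text{ is ordinary}.$$

The three cases are disjoint, because $S$ is identifiable. Choose any such values on the daughters of the root. Then proceed downwards. At a non-root internal node $v$, put $y=K_v\psi_v$.

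- If $v$ is hidden, then $y=0$ and $v$ has no ordinary daughter. Give cancelling signs to its even number of daughters in $S$.
- If $v$ is not hidden, then $0<|y|<1$ and $v$ has an ordinary daughter. Give signs to its daughters in $S$ so that their sum $k$ is $0$ or $\operatorname{sign}(y)$. Then $0<|y-k|<1$. Divide $y-k$ equally among the ordinary daughters.

Put $\beta_b=\psi_b$ on $S$, and $\beta_b=0$ elsewhere. By (S1) and theorem 1(a), this is the unique minimizer for some $Y_0$. Both the minimizer and $\psi$ are continuous in $Y$. Near $Y_0$, we therefore still have $\hat\beta_b\ne0$ on $S$ and $|\psi_b|<1$ off $S$. By (S1), the support remains $S$. ∎

*Proof of theorem 3*

The minimizers of (2) are exactly the choices of levels that minimize

$$\sum_b\frac{|x_b-x_{p(b)}|}{W_{p(b)}}$$

subject to $x_i=\hat\mu_i$ at the leaves, and to $x_o=\beta_0$ if the intercept is fixed.

For an internal node $v$, put $f_v(y)=\sum_{b:\,p(b)=v}\operatorname{dist}(y,I_b)$. The identity

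$$2\operatorname{dist}(y,[l,u])=|y-l|+|y-u|-(u-l)$$

shows that $I_v$ is the set of minimizers of $f_v$. Since $f_v$ is convex and piecewise linear with integer slopes,

$$f_v(y)-\min f_v\ge\operatorname{dist}(y,I_v).$$

We prove by induction that the least cost of the branches below $v$, given $x_v=y$, is $f_v(y)/W_v$ plus a constant. A leaf daughter $b$ contributes $\operatorname{dist}(y,I_b)/W_v$. An internal daughter $b$ at level $y'$ contributes, up to a constant,

$$\frac{|y'-y|}{W_v}+\frac{f_b(y')-\min f_b}{W_b}\ \ge\ \frac{\operatorname{dist}(y,I_b)}{W_v}+\Big(\frac1{W_b}-\frac1{W_v}\Big)\operatorname{dist}(y',I_b).$$

Because $W_b<W_v$, the left side has minimum $\operatorname{dist}(y,I_b)/W_v$, attained only at the point of $I_b$ nearest to $y$. This completes the induction and proves (a). Taking $v=o$ shows that the optimal free intercepts form $I_o$.

To finish (b), suppose that the root is hidden by the support $S$ of a minimizer. Let $D$ consist of the root and the nodes joined to it by paths that avoid $S$. Then $D$ contains no leaf, and every branch leaving $D$ lies in $S$. Adding a small number of either sign to the levels on $D$ preserves $\mu$ and the signs of all shifts. It therefore preserves compatibility, and the intercept is interior to $I_o$.

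For (c), use primes for the solution at $Y'$. By (S1),

$$\langle r-r',\hat\mu-\hat\mu'\rangle=\sum_b(\psi_b-\psi_b')(\hat\beta_b-\hat\beta_b')\ge0 .$$

Substituting for $r$ and $r'$ and applying the Cauchy–Schwarz inequality gives

$$\|\Sigma^{-1/2}(\hat\mu-\hat\mu')\|\le\|\Sigma^{-1/2}(Y-Y')\|.$$

Hence each fitted mean changes by at most $\eta=\max_i\Sigma_{ii}^{1/2}\,\|\Sigma^{-1/2}(Y-Y')\|$.

An order statistic changes by at most the largest change in its arguments. So each endpoint of each $I_v$ changes by at most $\eta$. By (a), $x_b$ is the median of $x_{p(b)}$ and the two endpoints of $I_b$. Working down from the fixed root, each level also changes by at most $\eta$. The bound follows from (4). ∎

### Appendix S3. Supports for multiple traits

*Proof of theorem 4(a)*

Let $S$ be any set of branches. We construct a solution of (S3) with $\|\psi_b\|=1$ on $S$ and $0<\|\psi_b\|<1$ off $S$. Choose any such values on the daughters of the root. At a non-root internal node $v$, put $y=K_v\psi_v$. Then $0<\|y\|<1$, and we write $e=y/\|y\|$.

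- Suppose that some daughter is outside $S$. Give the daughters in $S$ values $\pm e$ with sum $0$ or $e$. The remainder, $y$ or $y-e$, has norm in $(0,1)$. Divide it equally among the other daughters.
- Suppose that all daughters are in $S$. Give all but two of them values $\pm e$ with sum $0$ or $e$. The remainder $y'$ is parallel to $e$ and has norm less than one. Since $m\ge2$, there is a unit vector $e^\perp$ orthogonal to $e$. Give the last two daughters the unit vectors
$$y'/2\pm\big(1-\|y'\|^2/4\big)^{1/2}e^\perp .$$

Put $\beta_b=\psi_b$ on $S$, and $\beta_b=0$ elsewhere. This is the unique minimizer for some $Y_0$. As in the proof of theorem 2, continuity shows that the support remains $S$ near $Y_0$. ∎

*Proof of theorem 4(b)*

After translating $Y$, we may assume that $\beta_0=0$. Write $\mu=X\beta$, and let $\Pi$ be the penalty. The map $X$ is onto, because shifts on the terminal branches can produce any $\mu$. The function

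$$V(\mu)=\inf\{\Pi(\beta):X\beta=\mu\}$$

is convex and never equals $+\infty$. It never equals $-\infty$ either, because the criterion has a minimum.

Fix $\mu$, let $g$ be a subgradient of $V$ at $\mu$, and take $Y=\mu+\Sigma g$. Then $\mu$ is the only minimizer of $\frac12\|\Sigma^{-1/2}(Y-\cdot)\|^2+V(\cdot)$. The solution for this $Y$ therefore has fitted mean $\mu$. It is the unique minimizer of $\Pi$ on $\{X\beta=\mu\}$, and we denote it by $\beta(\mu)$. By assumption, its support is identifiable.

Write $\beta=X^+\mu+k$, where $X^+$ is a right inverse of $X$ and $k\in\ker X$. Lemma S1, applied to $\Pi(X^+\mu+k)$, shows that $\beta(\mu)$ is continuous.

Let $U$ be the set of $\mu$ for which $0,\mu_1,\dots,\mu_n$ are pairwise distinct. Its complement is a finite union of subspaces of codimension $m\ge2$. So $U$ is dense and connected.

Take $\mu\in U$, and let $S$ be the support of $\beta(\mu)$. Each taxon has a branch of $S$ above it, since $\mu_i\ne0$. Map each taxon to the lowest such branch. This map is injective, because taxa with the same image have the same mean. It is onto $S$, because $S$ is identifiable. Hence $|S|=n$.

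By continuity, nonzero shifts remain nonzero near $\mu$. As the support has constant size on $U$, it is locally constant there. Since $U$ is connected, the support equals one set $B$ of $n$ branches throughout $U$. By density and continuity, $\beta_b(\mu)=0$ for all $\mu$ and all $b\notin B$. The solution for any $Y$ equals $\beta(\mu)$ at its own fitted mean, so its support lies in $B$. ∎

### Appendix S4. Trees that are not ultrametric

*Proof of theorem 5(a)*

We use three facts about semialgebraic sets (Bochnak, Coste & Roy 1998; van den Dries 1998).

1. A coordinate projection of a semialgebraic set is semialgebraic.
2. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
3. If the projection of a semialgebraic set has non-empty interior, then the projection map has a continuously differentiable section over some non-empty open set.

The third fact combines definable choice with $C^1$ cell decomposition.

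**Step 1: polynomial parameters.** Write $A=\sum_j\alpha_jP_j$, where the $\alpha_j$ are the distinct eigenvalues and the $P_j$ are the orthogonal projections onto the eigenspaces. Treat the numbers $q_{bj}\in(0,1)$ as independent variables, and put $Q_b=\sum_jq_{bj}P_j$.

For $w\preceq v$, let $Q_{v,w}$ be the product of the $Q_b$ along the path from $v$ to $w$, with $Q_{v,v}=I$. All these matrices are symmetric and commute. Put $X_{ib}=I-Q_{p(b),i}$ if $i\preceq b$, and $X_{ib}=0$ otherwise. Put $\psi_b=\sum_iX_{ib}r_i$. Model (1) is the case $q_{bj}=e^{-\alpha_j\ell_b}$.

Suppose that there are two minimizers. By Appendix S1, there are then $z=(z_0,(z_b))\ne0$, a vector $r$, a set $S$ of branches and signs $\sigma_b$ such that:

(i) $z_0+\sum_bX_{ib}z_b=0$ for every leaf $i$;

(ii) $S=\{b:z_b\ne0\}$, $\ \|\psi_b\|\le1$ for all $b$, and $\psi_b=\sigma_bz_b/\|z_b\|$ on $S$;

(iii) either $z_0=0$ or $\sum_ir_i=0$.

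Fix $S$, the signs and one alternative in (iii). There are finitely many such choices. For each of them, the triples $(q,z,r)$ satisfying the conditions form a semialgebraic set. We show that its projection on $q$ has empty interior.

Suppose not. By fact 3, we can choose $z$ and $r$ as $C^1$ functions of $q$ on a non-empty open set. Shrinking this set, we may assume that $q_{bj}\ne q_{b'j}$ whenever $b\ne b'$.

**Step 2: differentiation.** By (i)–(iii), on this open set

$$\sum_{b\in S}\sigma_b\|z_b\|=\sum_b\langle\psi_b,z_b\rangle=-\Big\langle\sum_ir_i,\,z_0\Big\rangle=0 .$$

Fix a branch $e$ and an index $j$, and let a dot denote $q_{ej}\,\partial/\partial q_{ej}$. Differentiating the left side and using (ii) gives $\sum_b\langle\psi_b,\dot z_b\rangle=0$. Under either alternative in (iii), we also have $\langle\sum_ir_i,\dot z_0\rangle=0$.

Now differentiate (i), take the inner product with $r_i$, and sum over $i$. What remains is

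$$\sum_{i,b}\langle r_i,\dot X_{ib}z_b\rangle=0 .$$

Here $\dot X_{ib}=-P_jQ_{e,i}Q_{p(b),e}$ if $i\preceq e\preceq b$, and $\dot X_{ib}=0$ otherwise. With

$$R_e=\sum_{i\preceq e}Q_{e,i}\,r_i,\qquad g_e=\sum_{b\succeq e}Q_{p(b),e}\,z_b,$$

we obtain

$$\langle R_e,P_jg_e\rangle=0\quad\text{for all }e\text{ and }j. \qquad\text{eqn S6}$$

**Step 3: a lowest node where the means differ.** Define

$$\theta_v=z_0+\sum_{b\succeq v}z_b,\qquad y_v=\theta_v-g_v,$$

with $g_o=0$. These are the changes that $z$ causes in the optimum and in the mean at $v$. Condition (i) says that $y_i=0$ at every leaf. Since $g_e=Q_e(g_{p(e)}+z_e)$, we have

$$y_e=Q_e\,y_{p(e)}+(I-Q_e)\,\theta_e. \qquad\text{eqn S7}$$

If all $y_v$ were zero, then all $\theta_v$ would be zero, and so would $z$. We can therefore choose an internal node $v$ with $y_v\ne0$ and with $y=0$ at all its strict descendants.

Let $e$ be a daughter of $v$, and put $c_{ej}=q_{ej}/(1-q_{ej})$. Since $y_e=0$, we have $g_e=\theta_e$, and (S7) gives

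$$P_j\theta_e=-c_{ej}P_jy_v. \qquad\text{eqn S8}$$

In particular, $\theta_e\ne0$.

If $f$ is a daughter of $e$, then $\theta_f=0$ by (S7). So $z_f=-\theta_e$, and $\psi_f=\pm\theta_e/\|\theta_e\|$ by (ii). The node $e$ has zero or two daughters. Hence $\sum_f\psi_f=\kappa\,\theta_e/\|\theta_e\|$ for an even integer $\kappa$.

The definitions give $\psi_e=\sum_f\psi_f+(I-Q_e)R_e$. Take the inner product with $P_j\theta_e$. The last term contributes $(1-q_{ej})\langle R_e,P_jg_e\rangle$, which is zero by (S6). Therefore

$$\langle\psi_e,P_j\theta_e\rangle=\kappa\,\|P_j\theta_e\|^2/\|\theta_e\| .$$

Summing over $j$ gives $\langle\psi_e,\theta_e\rangle=\kappa\|\theta_e\|$. Since $\|\psi_e\|\le1$ and $\kappa$ is even, $\kappa=0$. By (S8), it follows that $\langle\psi_e,P_jy_v\rangle=0$ for each $j$. As $z_e$ is a multiple of $\psi_e$, we also have $\langle z_e,P_jy_v\rangle=0$.

Apply this to both daughters $e$ and $e'$ of $v$. Since $z_e-z_{e'}=\theta_e-\theta_{e'}$, (S8) yields

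$$0=\langle z_e-z_{e'},P_jy_v\rangle=(c_{e'j}-c_{ej})\,\|P_jy_v\|^2\quad\text{for every }j .$$

But $c_{ej}\ne c_{e'j}$, so $y_v=0$. This is a contradiction.

**Step 4: return to branch lengths.** By facts 1 and 2, there is a nonzero polynomial $H$ that vanishes at every $q$ for which (i)–(iii) can be satisfied. Substitute $q_{bj}=e^{-\alpha_j\ell_b}$. A monomial with exponents $\nu_{bj}$ becomes

$$\exp\Big(-\sum_b\ell_b\sum_j\nu_{bj}\alpha_j\Big).$$

By rational independence, distinct monomials give distinct linear forms in the exponent. Their exponentials are linearly independent. So $H$ becomes a nonzero real analytic function of $\ell$. Its zero set $N$ is closed and has measure zero, and uniqueness holds outside $N$.

Finally, let $m=1$, and suppose that the stated columns satisfy a non-trivial linear relation. Adding a small multiple of this relation to the minimizer preserves $\mu$ and the signs of all shifts. By (S1) it gives a second minimizer, which is impossible outside $N$. ∎

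*Proof of theorem 5(b)*

Call a pair of sister leaves a *cherry*. Let $C_1$ and $C_2$ be cherries of extant taxa. Let each of $F$ and $F'$ be a clade of two cherries, where each cherry has one extant taxon and one fossil. The topology is

$$\big(F',\,(C_1,(C_2,F))\big).$$

Let $b_1$, $b_2$ and $b_3$ be the stems of $(C_1,(C_2,F))$, $(C_2,F)$ and $F$.

Consider a cherry in $F$, with extant branch length $\ell$ and fossil branch length $\ell'\le\ell/2$. Put $q=e^{-\alpha\ell}$ and $q'=e^{-\alpha\ell'}$. On its extant and fossil leaves, respectively, take

$$r=\frac{q'}{2(q'-q)},\qquad r'=-\frac{q}{2(q'-q)} .$$

Then $r+r'=1/2$ and $qr+q'r'=0$. So this cherry contributes exactly $1/2$ to $\psi_b$ on its stem and on every branch above it.

On its two terminal branches, the values of $\psi$ are $(1-q)r>0$ and $(1-q')r'<0$, with sum $1/2$. The first is at most one, because $q'\ge\sqrt q\ge2q/(1+q)$. Both therefore lie in $[-1,1]$.

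Use the same construction with opposite signs in $F'$. On each of $C_1$ and $C_2$, choose opposite values of $r$ on the two leaves, scaled so that $\psi=+1$ and $-1$ on the two terminal branches. These branches have equal lengths, so the two cherries contribute nothing to higher branches.

Altogether, $|\psi_b|\le1$ for all $b$, $\sum_ir_i=0$, and $\psi_{b_1}=\psi_{b_2}=\psi_{b_3}=1$. Let $S$ consist of $b_1,b_2,b_3$ and the four terminal branches of $C_1$ and $C_2$. Put $\beta_b=\psi_b$ on $S$, and $\beta_b=0$ elsewhere. With any $\beta_0$, these coefficients are compatible with $r$. They are therefore a minimizer for some $Y$.

Let $t_j$ be the time from the root to the start of $b_j$. Choose a nonzero solution $(z_{b_1},z_{b_2},z_{b_3})$ of the two equations

$$\sum_{j=1}^3z_{b_j}=0,\qquad\sum_{j=1}^3z_{b_j}e^{\alpha t_j}=0 .$$

By (1), these three shifts leave all means in $F$ and $F'$ unchanged. Cancel their effects on $C_1$ and $C_2$ by choosing $z_b$ on the four terminal branches, and put $z_b=0$ elsewhere. For small $|t|$, the shifts $\beta+tz$ have the same signs and give the same means as $\beta$. They remain compatible with $r$, so they are all minimizers for the same $Y$. ∎
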